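# Selection of Lagrange Multipliers in Sample Average Approximation of Portfolio Problems with Second Order Dominance Constraints and an Optimal Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrange multiplier of a second order stochastic dominance (SSD) constraint represents a utility function. Sun and Xu [16] showed that cluster points of the multipliers produced by sample average approximation (SAA) are multipliers of the true problem. We ask which one is obtained when there are many. We consider linear portfolio problems with short sales, dominance on a bounded interval and an optimal benchmark. The returns consist of finitely many factors and $n$ light-tailed residuals which are centered given the benchmark, and $N$ is the sample size. Under regularity conditions we prove the following. For fixed $n$, the SAA multipliers diverge with probability one (w.p.1), and every extreme point of the true multiplier set is a cluster point. If $n\to\infty$ and $n/N\to0$, they approach in probability the unique true multiplier which minimizes an overfitting criterion of Takeuchi's type. For constant residual covariance, the selected marginal utility is a linear combination of the score of the benchmark density and the conditional factor returns on every interval in the support of the multiplier. In the smooth one-factor case, with $N\to\infty$ first, its estimator has error of order $n^{-1/3}$ and a Chernoff limit law at interior points of the support where it has negative slope.

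**Key words.** Second order dominance, Lagrange multipliers, implied utility, growing dimension, cube root asymptotics

**AMS subject classification:** 90C15, 90C31, 90C34, 62G20

## 1 Introduction

We study the portfolio problem

$$
\begin{array}{ll}\min\limits_{z}&\mathbb E[Y-G(z,\xi)]\\ \text{s.t.}& f(z,\eta):=\mathbb E[(\eta-G(z,\xi))_+-(\eta-Y)_+]\le0,\quad\forall\eta\in[a,b],\end{array}\tag{1.1}
$$

where $a<b$, $\xi=(Y,R,\varepsilon)$, $z=(t,x)\in\mathbb R^k\times\mathbb R^n$ and

$$G(z,\xi)=Y+t^TR+x^T\varepsilon .$$

Here $Y$ is the return of a benchmark, $R$ is a vector of excess returns on $k$ factors, and $\varepsilon$ is a vector of residual returns with $\mathbb E[\varepsilon\mid Y]=0$, as in fund separation models [14]. The constraint is the usual relaxation of second order dominance to a bounded interval. Given an independent and identically distributed (i.i.d.) sample $\xi^1,\dots,\xi^N$, with sample average $\mathbb E_N$, the SAA problem is

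$$
\begin{array}{ll}\min\limits_{z}&\mathbb E_N[Y-G(z,\xi)]\\ \text{s.t.}& f_N(z,\eta):=\mathbb E_N[(\eta-G(z,\xi))_+-(\eta-Y)_+]\le0,\quad\forall\eta\in[a,b].\end{array}\tag{1.2}
$$

A multiplier of either problem is a measure $\mu$ on $[a,b]$. Dentcheva and Ruszczyński [3, 4] identified it with a concave utility function whose expectation is maximized by the optimal portfolio. The corresponding marginal utility is

$$m_\mu(y):=1+\mu((y,\infty)).$$

Hu, Homem-de-Mello and Mehrotra [8] established convergence of optimal values and solutions of SAA under dominance constraints. Sun and Xu [16] proved that cluster points of the Karush-Kuhn-Tucker (KKT) pairs of SAA are true KKT pairs. Their theorem identifies the limit of the multipliers only if the true multiplier is unique.

Uniqueness fails in a basic case, namely when the benchmark is itself optimal. Every constraint is then active, and the true multipliers form an infinite dimensional convex set $\Lambda$. This is the situation predicted by the capital asset pricing model, and efficiency of the benchmark is the null hypothesis of the tests in [11, 12]; see also [1]. The SAA problem still returns a utility function, and we ask which one.

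The answer depends on the number of assets. Under Assumptions 2.1 and 2.2 below, we obtain three results.

1. If $n$ is fixed, w.p.1 the SAA multipliers do not converge. Every extreme point of $\Lambda$ is one of their cluster points (Theorem 3.1).

2. If $n\to\infty$ and $n/N\to0$, they approach in probability the unique minimizer over $\Lambda$ of a deterministic criterion $J$ (Theorem 4.1). The criterion measures the gain which an investor with the given utility can extract from sampling noise, so SAA selects the utility which overfits least. If the residual covariance is constant, this utility is given by a least concave majorant (Theorem 4.2). If moreover $R=Y-r$, where $r$ is the riskless return, it equals
$$\alpha\log p(y)+\tfrac12\beta(y-r)^2+\text{const}$$
on every interval in the support of the multiplier. Here $p$ is the density of $Y$, and $\alpha>0$ and $\beta$ are constants.

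3. Suppose that there is one factor, the residual covariance is constant and the data are smooth. When $N\to\infty$ and then $n\to\infty$, the SAA marginal utility converges at rate $n^{-1/3}$, with a Chernoff limit law, at interior points of the support where the limit has negative slope (Theorem 5.1). It behaves like an isotonic regression in which the number of assets acts as the sample size.

Selection of multipliers by an auxiliary problem is a familiar idea in perturbation analysis [2, Chapter 4]. In Shapiro's asymptotic theory of stochastic programs [15], the selection is driven by the sampling error of the Lagrangian at the true solution. That error is identically zero here, so a higher order term decides. The closest work to the second result is that of Feng, Kao, Xu and Samworth [5]. They design the convex regression loss of least asymptotic variance by means of the least concave majorant of the density quantile function, and we adapt their construction in Section 4. In our problem the loss is not designed: it arises as a dual solution of (1.2), and it minimizes a different functional under pricing constraints. To our knowledge, the limit of non-unique SAA multipliers under dominance constraints has not been determined before.

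Section 2 describes the multipliers of the two problems. Sections 3 and 4 treat fixed and growing $n$, and Section 5 derives the rate of convergence.

## 2 Optimality conditions

### 2.1 Notation and preliminaries

We write $|\cdot|$ for the Euclidean and operator norms, and $\|g\|_2^2:=\mathbb E[g(Y)^2]$. The set $\mathscr C_+^*$ of finite positive measures on $[a,b]$ carries the weak topology, metrized by the Prokhorov distance $d$. The total variation norm is $\|\mu\|$. Let $T:=[a,b]\cup\{\infty\}$ and $\bar\mu:=\mu+\delta_\infty$, where $\delta_\eta$ is the unit mass at $\eta$. Then $m_\mu(y)=\int 1_{\{y<\eta\}}\bar\mu(d\eta)$. Put

$$s(\eta):=\mathbb E[R\,1_{\{Y<\eta\}}],\qquad \eta\in T.$$

The dimension $n$ and the conditional law of $\varepsilon$ may vary with $N$ unless we say otherwise. Positive constants $c,C$ do not depend on $n$ or $N$. The probability space is complete. The following assumptions are in force throughout.

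**Assumption 2.1** *The law of $(Y,R)$ is fixed and $\mathbb E|R|^2<\infty$. The variable $Y$ has distribution function $F$ and a bounded density $p$, which is positive and continuous on a compact interval $I$ containing $[a,b]$ in its interior. Moreover:*

*(a) there is $t_0$ with $t_0^Ts(\eta)>0$ for all $\eta\in[a,b]$;*

*(b) no $t\ne0$ satisfies $t^Ts(\eta)\ge0$ for all $\eta\in T$.*

**Assumption 2.2** *There are a constant $\kappa$ and a modulus of continuity $\omega$, independent of $n$ and $N$, such that for all unit vectors $u$:*

*(a) for every $y$, $\mathbb E[\varepsilon\mid Y=y]=0$, $\Sigma(y):=\mathbb E[\varepsilon\varepsilon^T\mid Y=y]\succeq\kappa^{-1}I_n$ and $\mathbb E[e^{|u^T\varepsilon|/\kappa}\mid Y=y]\le2$;*

*(b) $|\mathbb E[\phi(u^T\varepsilon)\mid Y=y]-\mathbb E[\phi(u^T\varepsilon)\mid Y=y']|\le\omega(|y-y'|)$ for all $y,y'\in I$ and all 1-Lipschitz $\phi$.*

Assumption 2.1(a) will give Slater's condition, and (b) will make the benchmark optimal. In the *market model* $k=1$, $R=Y-r$, both hold when $s(b)<0<\mathbb E[R]$. Assumption 2.2(b) holds, for instance, when $\varepsilon$ is independent of $Y$. Jointly normal returns with the tangency portfolio as benchmark reduce to the market model with $\varepsilon\sim N(0,I_n)$ independent of $Y$.

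Set $D(\eta):=p(\eta)\Sigma(\eta)$ on $[a,b]$, $D(\infty):=0$ and

$$K(\mu):=\int D\,d\mu .$$

On $[a,b]$ we have $cI_n\preceq D\preceq CI_n$. Applying Assumption 2.2(b) to truncations of the square function shows that $D$ has a modulus of continuity $\omega_1$ there which is independent of $n$.

We denote the objective functions by $f(z,\infty)$ and $f_N(z,\infty)$. Both problems are convex, and $(z,\mu)$ is a *KKT pair* of (1.2) if $z$ is feasible, minimizes $\int f_N(\cdot,\eta)\bar\mu(d\eta)$ and satisfies $\int f_N(z,\eta)\mu(d\eta)=0$. The definition for (1.1) is the same. Under Slater's condition every optimal solution has a multiplier, and the set of multipliers does not depend on the solution [2, Theorem 5.107].

### 2.2 True problem

**Proposition 2.1**

*(i) Problem (1.1) satisfies Slater's condition and its unique solution is $z=0$. Its multiplier set is*

$$\Lambda=\Big\{\mu\in\mathscr C_+^*:\int s\,d\bar\mu=0\Big\}=\{\mu\in\mathscr C_+^*:\mathbb E[m_\mu(Y)R]=0\}.$$

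*(ii) For every $\mu\in\mathscr C_+^*$ there is $\mu'\in\Lambda$ with $\|\mu'-\mu\|\le C(1+\|\mu\|)\,|\int s\,d\bar\mu|$.*

*(iii) $\Lambda$ is convex, compact and infinite dimensional, and $c\le\|\mu\|\le C$ on $\Lambda$.*

**Proof.** Part (i). The convex function $f(\cdot,\eta)$ vanishes at $0$ and has gradient $(-s(\eta),0)$ there. By Dini's theorem, a small positive multiple of $(t_0,0)$ is a Slater point.

Suppose that $f(z,\eta)\le0$ for all $\eta\in T$. Then $t^Ts\ge0$ on $T$, so $t=0$. By Jensen's inequality,

$$\mathbb E[(a-Y-x^T\varepsilon)_+-(a-Y)_+\mid Y]\ge0.$$

The left side is also at least $\frac12\mathbb E[|x^T\varepsilon|\mid Y]-2|Y-a|\ge c|x|-2|Y-a|$, by the moment bounds in Assumption 2.2(a). Hence $x\ne0$ would give $f(z,a)>0$, and so $z=0$. Complementarity at $0$ is automatic, and stationarity reads $\int s\,d\bar\mu=0$.

Part (ii). Assumption 2.1(b) and compactness give

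$$\max_{\eta\in T}\,(-t^Ts(\eta))\ge c|t|\qquad\text{for all }t.\tag{2.1}$$

Thus the convex hull of $s(T)$ contains a ball about the origin. We can therefore find a positive measure $\lambda$ on $T$ with $\int s\,d\lambda=-\int s\,d\bar\mu$ and $\|\lambda\|\le C|\int s\,d\bar\mu|$. Take $\bar\mu'=(\bar\mu+\lambda)/(1+\lambda\{\infty\})$.

Part (iii). Assumption 2.1 forces $t_0^Ts(\infty)<0$, and $\int t_0^Ts\,d\mu=-t_0^Ts(\infty)$ on $\Lambda$. This gives the bounds on $\|\mu\|$, and compactness follows. The construction in (ii), applied to $\delta_\eta$, gives an element of $\Lambda$ with an atom at any prescribed $\eta$. Since the elements of a finite dimensional space of measures have only countably many atoms in total, $\Lambda$ is infinite dimensional. ■

From now on $t_0$ is scaled so that $t_0^Ts\ge2$ on $[a,b]$.

### 2.3 SAA problem

Let $\Lambda_N$ be the multiplier set of (1.2), and let $\pi_N\ge0$ be minus its optimal value. Thus $\pi_N$ is the in-sample gain over the benchmark. We write $\mu_N$ for any measurable selection from $\Lambda_N$, defined when this set is nonempty. In this subsection $\delta:=\sqrt{n/N}\to0$, and $n$ may be constant. Define

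$$W_N(\eta):=\frac1{\sqrt{nN}}\sum_{i=1}^N\varepsilon^i1_{\{Y^i<\eta\}},\qquad w_N:=\sup_T|W_N|,$$

and let $\operatorname{osc}_N(\ell)$ be the supremum of $|W_N(\eta)-W_N(\eta')|$ over $\eta,\eta'\in[a,b]$ with $|\eta-\eta'|\le\ell$.

**Lemma 2.1** *$\mathbb E[w_N^4]\le C$, and $\mathbb E[\operatorname{osc}_N(\ell)^4]\le C(\ell+1/N)$ for $0<\ell\le1$.*

**Proof.** Let $A$ be an interval of probability $\theta$ under $Y$, and let $\nu$ be the number of $Y^i$ in $A$. Given $Y^1,\dots,Y^N$, the partial sums of the corresponding $\varepsilon^i$, ordered by $Y^i$, form a martingale. Each coordinate of the full sum has fourth moment at most $C\nu^2$. By Doob's inequality, the largest norm of a partial sum has fourth moment at most $Cn^2\nu^2$. Since $\mathbb E[\nu^2]\le N^2\theta^2+N\theta$, the oscillation of $W_N$ on $A$ has fourth moment at most $C(\theta^2+\theta/N)$. Take $A=\mathbb R$ for the first claim. For the second, sum over $O(1/\ell)$ overlapping intervals of length $2\ell$. ■

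The next lemma is a quadratic expansion of the kind used for quantile regression [7, 10]. We need it uniformly in $\eta$ and throughout the range $n=o(N)$. Put

$$\phi_N(\tau,h,\eta):=\delta^{-2}f_N((\delta^2\tau,\delta h),\eta),\qquad q_N(\tau,h,\eta):=-\tau^Ts(\eta)-h^TW_N(\eta)+\tfrac12h^TD(\eta)h,$$

and $B_L:=\{(\tau,h):|\tau|\le L,\ |h|\le L\}$.

**Lemma 2.2** *For every $L$, $\sup_{B_L\times T}|\phi_N-q_N|\to0$ in probability.*

**Proof.** Constants may depend on $L$. For a unit vector $u$, Markov's inequality gives $\mathrm{Prob}\{\mathbb E_N|u^T\varepsilon|>2\kappa\}\le2^Ne^{-2N}$. A $\frac12$-net of the unit sphere with at most $5^n$ points then yields

$$\sup_{|u|=1}\mathbb E_N|u^T\varepsilon|\le4\kappa\tag{2.2}$$

with probability tending to one. At $\eta=\infty$ the lemma is the law of large numbers for $R$, so let $\eta\in[a,b]$.

We first take $\tau=0$. Let $X=\delta h^T\varepsilon$ and

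$$\rho:=(\eta-Y-X)_+-(\eta-Y)_++X1_{\{Y<\eta\}},$$

so that $\phi_N(0,h,\eta)=-h^TW_N(\eta)+\delta^{-2}\mathbb E_N[\rho]$. The variable $\rho$ equals $(X-|Y-\eta|)_+$ if $Y<\eta$, and $(-X-|Y-\eta|)_+$ otherwise. Hence

$$\delta^{-2}\mathbb E[\rho]=\sum_{\pm}\int_0^\infty p(\eta\mp\delta v)\,\mathbb E[(\pm h^T\varepsilon-v)_+\mid Y=\eta\mp\delta v]\,dv .$$

The integrands are bounded by $Ce^{-cv}$. By Assumption 2.2(b), setting $\delta=0$ changes them by $o(1)$, uniformly in $h,\eta,n$ and bounded $v$. Therefore $\delta^{-2}\mathbb E[\rho]=\frac12h^TD(\eta)h+o(1)$ uniformly.

The conditional tail bound on $X$ and the boundedness of $p$ also give $\mathbb E[\rho^j]\le j!\,(C\delta)^{j+1}$ for $j\ge2$. By Bernstein's inequality, for $0<\epsilon\le1$,

$$\mathrm{Prob}\{|\mathbb E_N\rho-\mathbb E\rho|>\epsilon\delta^2\}\le2e^{-c\epsilon^2N\delta}=2e^{-c\epsilon^2n/\delta}.$$

Take a net of mesh $\delta^2$ in $h$ and $\delta^3$ in $\eta$. It has at most $\delta^{-Cn}$ points, so a union bound proves the claim on the net. Moving to a nearest net point changes $\phi_N$ by at most $C\delta$, by (2.2) and because $f_N$ is 1-Lipschitz in $\eta$. It changes $q_N$ by $o_P(1)$, by Lemma 2.1 and the equicontinuity of $D$. This settles $\tau=0$.

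For general $\tau$, let $A$ be the event $|Y-\eta|\le|X|+\delta^2L|R|$. Outside $A$, both positive parts in $\phi_N(\tau,h,\eta)-\phi_N(0,h,\eta)$ are active exactly when $Y<\eta$. Hence

$$\big|\phi_N(\tau,h,\eta)-\phi_N(0,h,\eta)+\tau^T\mathbb E_N[R1_{\{Y<\eta\}}]\big|\le L\,(\mathbb E_N|R|^2)^{1/2}(\mathbb E_N1_A)^{1/2}.$$

Moreover,

$$\mathbb E_N1_A\le\mathbb E_N1_{\{|Y-\eta|\le\sqrt\delta\}}+\delta^{-1/2}\mathbb E_N[|X|+\delta^2L|R|],$$

which is $o_P(1)$ uniformly, by the Glivenko-Cantelli theorem and (2.2). Finally, $\mathbb E_N[R1_{\{Y<\eta\}}]\to s(\eta)$ uniformly by the uniform law of large numbers. ■

For bounded measurable $W:T\to\mathbb R^n$ and $\mu\ne0$, define

$$J_W(\mu):=\Big(\int W\,d\bar\mu\Big)^TK(\mu)^{-1}\Big(\int W\,d\bar\mu\Big).$$

**Proposition 2.2** *Let $n/N\to0$. There are random variables $\epsilon_N\to0$ in probability such that, with probability tending to one, $\Lambda_N\neq\emptyset$,*

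$$\Big|\frac Nn\pi_N-\frac12\inf_\Lambda J_{W_N}\Big|\le\epsilon_N,$$

*and every $\mu\in\Lambda_N$ admits $\mu'\in\Lambda$ with*

$$\|\mu-\mu'\|\le\epsilon_N,\qquad J_{W_N}(\mu')\le\inf_\Lambda J_{W_N}+\epsilon_N .$$

**Proof.** Fix $w\ge1$ and $0<\epsilon\le1$. We work on the event where $w_N\le w$ and $|\phi_N-q_N|\le\epsilon$ on $B_L\times T$. Constants below depend on $w$ but not on $L$ or $\epsilon$, and $L=L(w)$ is taken large compared with them. By Lemmas 2.1 and 2.2, it suffices to prove the assertions on this event with $C\epsilon$ in place of $\epsilon_N$.

The set $S:=\{(\tau,h):\phi_N(\tau,h,\cdot)\le0\text{ on }T\}$ is closed and convex, and contains $0$. On $S\cap B_L$ we have $q_N\le1$. Integrating against $\bar\nu$, for some $\nu\in\Lambda$, eliminates $\tau$ and gives $c|h|^2\le C+C|h|$. Thus $|h|\le C$, and then $|\tau|\le C$ by (2.1). By convexity, $S\subset B_C$. Hence optimal solutions exist and lie in $B_C$, and the scaled optimal value $v:=-\delta^{-2}\pi_N$ satisfies $v\ge-C$.

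Since $\phi_N(t_0,0,\cdot)\le-1$ on $[a,b]$, Slater's condition holds and $\Lambda_N\ne\emptyset$. Let $\mu\in\Lambda_N$, and let $(\hat\tau,\hat h)$ be optimal. This point minimizes $\mathscr L:=\int\phi_N\,d\bar\mu$, with minimum $v$. From $v\le\mathscr L(t_0,0)\le C-\|\mu\|$ we get $\|\mu\|\le C$. Consequently $\mathscr L$ differs on $B_L$ by at most $C\epsilon$ from

$$-\tau^T\!\int s\,d\bar\mu-h^T\!\int W_N\,d\bar\mu+\tfrac12h^TK(\mu)h.$$

Moving $\hat\tau$ by a unit vector shows that $|\int s\,d\bar\mu|\le C\epsilon$. Proposition 2.1(ii) gives $\mu'\in\Lambda$ with $\|\mu-\mu'\|\le C\epsilon$. The vector $h':=K(\mu')^{-1}\int W_N\,d\bar\mu'$ has norm at most $C$, so

$$v\le\mathscr L(0,h')\le-\tfrac12J_{W_N}(\mu')+C\epsilon.$$

On the other hand, feasibility implies that for every $\nu\in\Lambda$,

$$v\ge\int\phi_N(\hat\tau,\hat h,\eta)\,\bar\nu(d\eta)\ge-\tfrac12J_{W_N}(\nu)-C\epsilon .$$

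The two inequalities prove the proposition. ■

## 3 Almost sure divergence

In this section $n$ and the law of $\xi$ are fixed. By the central limit theorem and Lemma 2.1, $W_N$ converges in distribution, in the uniform norm, to a continuous centered Gaussian process $W$ on $T$. The limit has independent increments, and

$$\operatorname{Cov}W(\eta)=n^{-1}\mathbb E[\Sigma(Y)1_{\{Y<\eta\}}].$$

The function $J_W$ is continuous on $\Lambda$. Let $\Lambda_W$ be its set of minimizers.

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold, with $n$ and the law of $\xi$ fixed.*

*(i) $N\pi_N/n$ converges in distribution to $\frac12\min_\Lambda J_W$. For every closed set $A\subset\mathscr C_+^*$,*

$$\limsup_{N\to\infty}\mathrm{Prob}\{\Lambda_N\cap A\ne\emptyset\}\le\mathrm{Prob}\{\Lambda_W\cap A\ne\emptyset\}.$$

*(ii) W.p.1, every extreme point of $\Lambda$ is a cluster point of every sequence of SAA multipliers. In particular, no such sequence converges.*

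**Proof.** Part (i). By the almost sure representation theorem [18, Theorem 1.10.4], we may suppose that $W_N\to W$ uniformly and $\epsilon_N\to0$. Then $J_{W_N}\to J_W$ uniformly on the compact set $\Lambda$. By Proposition 2.2, the scaled gains converge, and any subsequence of multipliers has a further subsequence converging to a point of $\Lambda_W$. This proves (i).

Part (ii). Let $\mu_0$ be an extreme point. Suppose that $A_1,\dots,A_j$ are disjoint sets of positive $\mu_0$-measure. The vectors $\int_{A_i}s\,d\mu_0$ are linearly independent, since a linear relation would allow us to perturb $\mu_0$ in two opposite directions within $\Lambda$. Hence the support $S_0$ of $\mu_0$ has at most $k$ points, and $\mu_0$ is the only element of $\Lambda$ supported in $S_0$.

Let $W_0(\eta)=\operatorname{dist}(\eta,S_0)e_1$ on $[a,b]$, where $e_1$ is a unit vector, and let $W_0(\infty)=0$. Then $J_{W_0}$ vanishes on $\Lambda$ only at $\mu_0$. Given an open neighborhood $U$ of $\mu_0$, it follows that $\Lambda_W\subset U$ whenever $W$ is uniformly close to $W_0$.

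This has positive probability. Indeed, $W(a)$ and $W(\infty)-W(b)$ are nondegenerate Gaussian vectors. Independently of them, $W-W(a)$ on $[a,b]$ is a Wiener integral with the continuous invertible coefficient $(D/n)^{1/2}$. Thus the law of $W$ has full support among continuous functions on $T$.

By (i), $\liminf_N\mathrm{Prob}\{\emptyset\ne\Lambda_N\subset U\}>0$. So $\emptyset\ne\Lambda_N\subset U$ infinitely often with positive probability. This event is invariant under finite permutations of the sample, so it has probability one by the Hewitt-Savage law. Let $U$ range over the members of a countable base which contain an extreme point. This proves the first assertion. The second follows because $\Lambda$ has more than one extreme point, by Proposition 2.1(iii) and the Krein-Milman theorem. ■

## 4 Convergence with a growing number of assets

We now let $n$ grow. Define

$$J(\mu):=\frac1n\operatorname{tr}\big(K(\mu)^{-1}V(\mu)\big),\qquad V(\mu):=\mathbb E[m_\mu(Y)^2\varepsilon\varepsilon^T].$$

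In the residual directions, $K(\mu)$ is the curvature of expected utility and $V(\mu)$ is the covariance of its sample gradient for one observation. So $nJ$ has the form of Takeuchi's penalty for overfitting [17]. In general $J$ depends on $n$, which we suppress in the notation.

**Lemma 4.1** *$J$ has a unique minimizer $\mu^*$ on $\Lambda$. With $m^*:=m_{\mu^*}$,*

$$J(\mu)-J(\mu^*)\ge c\,\|m_\mu-m^*\|_2^2\qquad\text{for all }\mu\in\Lambda.$$

**Proof.** A minimizer $\mu^*$ exists by continuity and compactness. Let $U_\mu:=m_\mu(Y)\varepsilon$ and $h^*:=K(\mu^*)^{-1}U_{\mu^*}$. Completing the square gives $J=J_1+J_2$, where

$$J_1(\mu)=\tfrac1n\mathbb E[2h^{*T}U_\mu-h^{*T}K(\mu)h^*],\qquad J_2(\mu)=\tfrac1n\mathbb E\big|K(\mu)^{-1/2}(U_\mu-K(\mu)h^*)\big|^2 .$$

The function $J_1$ is affine, and $J_2$ vanishes to second order at $\mu^*$ along segments. Minimality therefore implies $J_1(\mu)\ge J_1(\mu^*)=J(\mu^*)$ on $\Lambda$.

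Let $Q=K(\mu)K(\mu^*)^{-1}$ and $\theta=\operatorname{tr}Q/n$. We have $U_\mu-K(\mu)h^*=(m_\mu(Y)I_n-m^*(Y)Q)\varepsilon$. Using $K\preceq CI_n$, $\Sigma\succeq\kappa^{-1}I_n$ and $\operatorname{tr}(A^TA)\ge(\operatorname{tr}A)^2/n$, we obtain

$$J_2(\mu)\ge c\,\|m_\mu-\theta m^*\|_2^2 .$$

Both marginal utilities equal one on $\{Y>b\}$, which has positive probability. Hence $|1-\theta|\le C\|m_\mu-\theta m^*\|_2$, and so $\|m_\mu-m^*\|_2\le C\|m_\mu-\theta m^*\|_2$. This proves the inequality. Uniqueness follows because $m_\mu$ determines $\mu$. ■

**Theorem 4.1 (Selection of the multiplier)** *Let Assumptions 2.1 and 2.2 hold, and let $n\to\infty$ and $n/N\to0$. Then $\Lambda_N\ne\emptyset$ with probability tending to one, and in probability*

$$\sup_{\mu\in\Lambda_N}\big(\|m_\mu-m^*\|_2+d(\mu,\mu^*)\big)\to0,\qquad \frac Nn\pi_N-\frac12J(\mu^*)\to0 .$$

**Proof.** We first show that

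$$\sup_\Lambda|J_{W_N}-J|\to0\quad\text{in probability.}\tag{4.1}$$

Let $\mathscr M:=\{\mu:c\le\|\mu\|\le C\}\supset\Lambda$. For fixed $\mu\in\mathscr M$, write $K=K(\mu)$, $V=V(\mu)$ and $U^i=m_\mu(Y^i)\varepsilon^i$. Then

$$J_{W_N}(\mu)=\frac1{nN}\sum_{i,j}U^{iT}K^{-1}U^j .$$

The diagonal part has mean $J(\mu)$ and variance at most $C/N$, since $\mathbb E|\varepsilon|^4\le Cn^2$. The off-diagonal part has mean zero and variance at most $2n^{-2}\operatorname{tr}((K^{-1}V)^2)\le C/n$. This gives convergence at each $\mu$.

Fix a grid of mesh $\ell$ in $[a,b]$. The measures in $\mathscr M$ supported on the grid form a compact subset of a fixed finite dimensional space. On this set, $J$ and $J_{W_N}$ are Lipschitz with constant $C(1+w_N)^2=O_P(1)$, so the convergence is uniform there. Moving the mass of any $\mu\in\mathscr M$ to adjacent grid points changes $J$ by at most $C(\ell+\omega_1(\ell))$. It changes $J_{W_N}$ by at most

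$$C(1+w_N)^2(\operatorname{osc}_N(\ell)+\omega_1(\ell)).$$

Letting $N\to\infty$ and then $\ell\to0$, we obtain (4.1) from Lemma 2.1.

Proposition 2.2 now gives the limit for $\pi_N$. It also gives $J(\mu')\le J(\mu^*)+o_P(1)$, uniformly over the measures $\mu'$ associated with elements of $\Lambda_N$. Lemma 4.1 yields convergence in $\|\cdot\|_2$. The map $\mu\mapsto m_\mu$ is continuous and injective on the compact set $\Lambda$, so its inverse is uniformly continuous. This yields convergence in $d$. ■

The condition $n/N\to0$ cannot be dropped if SAA is to be consistent. Suppose that $\liminf n/N>0$ and $\mathrm{Prob}\{\pi_N\le\epsilon_N\}\to1$ for some numbers $\epsilon_N\to0$. Choose $n'\to\infty$ with $n'/N\to0$ and $\epsilon_N=o(n'/N)$, and use only the first $n'$ residuals. Since $J\ge c$ on $\Lambda$, Theorem 4.1 gives $\pi_N\ge cn'/N$ with probability tending to one, a contradiction.

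We next compute $\mu^*$ when $\Sigma$ is constant. Put $F(\infty)=1$ and

$$M_\mu(u):=\int\min(u,F(\eta))\,\bar\mu(d\eta),\qquad u\in[0,1].$$

Then $M_\mu$ is concave, $M_\mu(F(\eta))=\mathbb E[m_\mu(Y)1_{\{Y<\eta\}}]$, and the right derivative of $M_\mu$ at $F(y)$ is $m_\mu(y)$ for $y\in[a,b]$. In particular, $\|M_\mu-M_\nu\|_\infty\le\|m_\mu-m_\nu\|_2$.

The following lemma collects standard facts of isotonic regression, including Marshall's inequality (see [6]), in the form we need.

**Lemma 4.2** *For each continuous $\psi$ on $[a,b]$ there is a unique $\mu=\mu_\psi\in\mathscr C_+^*$ such that*

$$M_\mu\circ F\ge\psi\ \text{ on }[a,b],\quad\text{with equality on }\operatorname{supp}\mu.\tag{4.2}$$

*The function $M_{\mu_\psi}$ is the least concave function $M$ on $[0,1]$ such that $M(0)\ge0$, $M(u)-u$ is nondecreasing and $M\circ F\ge\psi$ on $[a,b]$. Furthermore,*

$$\|M_{\mu_\psi}-M_{\mu_{\psi'}}\|_\infty\le\|\psi-\psi'\|_\infty,\qquad\|m_{\mu_\psi}-m_{\mu_{\psi'}}\|_2^2\le\int(\psi-\psi')\,d(\mu_\psi-\mu_{\psi'}).\tag{4.3}$$

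**Proof.** Condition (4.2) is the optimality condition for minimizing $\frac12\|m_\mu\|_2^2-\int\psi\,d\mu$ over $\mathscr C_+^*$. This function is continuous and strictly convex. It is coercive because $\|m_\mu\|_2^2\ge F(a)\|\mu\|^2$. Existence and uniqueness follow, and adding the variational inequalities for $\psi$ and $\psi'$ gives the second bound in (4.3).

Any $M$ as in the statement dominates $M_\mu$ on $\{0\}\cup F(\operatorname{supp}\mu)$. The function $M_\mu$ is affine on the gaps of this set and has slope one to its right, so $M\ge M_\mu$ everywhere. Taking $M=M_{\mu_{\psi'}}+\|\psi-\psi'\|_\infty$, and using symmetry, gives the first bound. ■

**Lemma 4.3** *Let $\Theta$ be continuous and symmetric on $T\times T$. Suppose that $\mu$ minimizes $\iint\Theta\,d\bar\mu\,d\bar\mu\big/\int p\,d\mu$ over $\Lambda$, with minimum $2\alpha$. Then there is $\beta\in\mathbb R^k$ such that*

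$$\int\Theta(\eta,\cdot)\,d\bar\mu\ge\alpha p(\eta)+\beta^Ts(\eta)\ \text{ on }[a,b],\quad\text{with equality on }\operatorname{supp}\mu,\tag{4.4}$$

*and*

$$\beta^Ts(\infty)=\int\Theta(\infty,\cdot)\,d\bar\mu-\alpha\int p\,d\mu.\tag{4.5}$$

**Proof.** Let $g(\eta)=\int\Theta(\eta,\cdot)\,d\bar\mu-\alpha p(\eta)$. Differentiation along segments shows that $\mu$ minimizes $\int g\,d\nu$ over $\nu\in\Lambda$. Consider the convex function

$$v\mapsto\inf\Big\{\int g\,d\nu:\nu\in\mathscr C_+^*,\ \int s\,d\nu=v\Big\}.$$

It never equals $-\infty$, by Assumption 2.1(a). By Assumption 2.1(b) and separation, $-s(\infty)$ is an interior point of its domain. Let $\beta$ be a subgradient there. Then $\mu$ minimizes $\int(g-\beta^Ts)\,d\nu$ over $\mathscr C_+^*$, which is (4.4). Integrating (4.4) against $\mu$, and using $\iint\Theta\,d\bar\mu\,d\bar\mu=2\alpha\int p\,d\mu$, gives (4.5). ■

**Theorem 4.2 (The selected utility)** *Let Assumptions 2.1 and 2.2 hold, and suppose that $\Sigma(y)$ does not depend on $y$. Then*

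$$J(\mu)=\frac{\|m_\mu\|_2^2}{\int p\,d\mu},$$

*so $\mu^*$ does not depend on $n$ or on the law of $\varepsilon$. With $\alpha=J(\mu^*)/2$, there is $\beta\in\mathbb R^k$ such that $\mu^*=\mu_{\psi^*}$ for $\psi^*=\alpha p+\beta^Ts$. On every open interval contained in $\operatorname{supp}\mu^*$, the density $p$ is absolutely continuous and*

$$m^*(y)=\alpha\,\frac{p'(y)}{p(y)}+\beta^T\mathbb E[R\mid Y=y]\quad\text{a.e.}\tag{4.6}$$

**Proof.** The formula for $J$ is immediate. Apply Lemma 4.3 with $\Theta(\eta,\eta')=F(\min(\eta,\eta'))$. Then (4.4) is (4.2) for $\psi^*$. On an interval in the support, $\alpha p(\eta)=\mathbb E[m^*(Y)1_{\{Y<\eta\}}]-\beta^Ts(\eta)$, and differentiation gives (4.6). ■

In the market model, integrating (4.6) gives the utility displayed in Section 1. The next example shows that the support does contain an interval in the classical case.

**Example 4.1** Let $Y$ be standard normal, $R=Y+\theta$ with $\theta>0$, and $\Sigma$ constant. Then $s=\theta F-p$. Fix $b$ with $s(b)<0$. We have $\psi^*(\eta)=\mathbb E[v(Y)1_{\{Y<\eta\}}]$, where $v(y)=\beta\theta-\lambda y$ and $\lambda=\alpha-\beta$.

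Write $e_j=\mathbb E[m^*(Y)^j]$. Membership in $\Lambda$ means $\int p\,d\mu^*=\theta e_1$. Hence $\alpha=e_2/(2\theta e_1)$, and (4.5) gives $\beta\theta=e_1-e_2/2$. Since $e_2\ge e_1^2>1$,

$$\lambda\ge\frac{e_1(e_1-1)}{2\theta}>0.$$

Thus $v$ is decreasing. Checking (4.2) shows that $m^*=\max(1,v)$ on $[a,b)$, and that $m^*=\max(1,\mathbb E[v(Y)\mid Y<a])$ below $a$.

If $v(a)\le1$, then $\mu^*=\theta|s(a)|^{-1}\delta_a$, and so $J(\mu^*)\ge\theta F(a)/p(a)^2$. This bound tends to infinity as $a\to-\infty$, whereas $J(\mu^*)\le J(\theta|s(b)|^{-1}\delta_b)$, which does not depend on $a$. Therefore $v(a)>1$ for all sufficiently negative $a$. Define $y_0>a$ by $v(y_0)=1$. On $(a,b)$ the selected utility is, up to a constant,

$$y-\tfrac\lambda2(y_0-y)_+^2 .$$

Among the infinitely many utilities which make the benchmark optimal, SAA with many assets thus selects one of mean-semivariance type.

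## 5 Cube root rate of convergence

For fixed $n$, the multiplier remains random however large the sample is. We now determine the size and law of this fluctuation for large $n$. Let $\mathbb B$ be a two-sided standard Brownian motion, and let $\mathbb Z:=\arg\max_t\{\mathbb B(t)-t^2\}$, which has Chernoff's distribution. This maximizer is unique w.p.1 and has a continuous law [6, 9].

**Theorem 5.1** *Let Assumptions 2.1 and 2.2 hold, with one law of $\xi$ for each $n$. Suppose that: (a) $k=1$ and $\Sigma$ is constant; (b) $p$ and $s$ are twice continuously differentiable on $[a,b]$; (c) $y\in(a,b)$ is an interior point of $\operatorname{supp}\mu^*$ and $\gamma:=-(m^*)'(y)/p(y)>0$. Then for every selection $\mu_N$ and every $\zeta\in\mathbb R$,*

$$\lim_{n\to\infty}\limsup_{N\to\infty}\Big|\mathrm{Prob}\big\{n^{1/3}(m_{\mu_N}(y)-m^*(y))\le\zeta\big\}-\mathrm{Prob}\big\{(4\gamma\|m^*\|_2^2)^{1/3}\,\mathbb Z\le\zeta\big\}\Big|=0 .$$

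The derivative in (c) exists by (4.6). In Example 4.1 with $a$ sufficiently negative, the conditions hold at every $y\in(a,\min(b,y_0))$.

To prepare the proof, we identify $\eta$ with $u=F(\eta)$, so that $\infty$ corresponds to $1$, and put $u_0=F(y)$. In this section $t$ is a real variable. We may write $W=n^{-1/2}\Sigma^{1/2}B$, where $B$ is a standard Brownian motion in $\mathbb R^n$. Then $J_W$ has the form in Lemma 4.3, with

$$\Theta(u,v)=\min(u,v)+\Gamma(u,v),\qquad\Gamma(u,v):=n^{-1}B(u)^TB(v)-\min(u,v).$$

For $\ell>0$, let $\Gamma_\ell(t,v):=\sqrt{n/\ell}\,[\Gamma(u_0+t\ell,v)-\Gamma(u_0,v)]$.

**Lemma 5.1** *The $\frac15$-Hölder norm of $\sqrt n\,\Gamma$ on $[0,1]^2$ has expectation bounded in $n$. For each $A>0$, the same holds for $\Gamma_\ell$ on $[-A,A]\times[0,1]$, uniformly in $n$ and in $\ell\le\min(u_0,1-u_0)/A$.*

**Proof.** The processes $\tilde B_j(t):=\ell^{-1/2}(B_j(u_0+t\ell)-B_j(u_0))$ are standard two-sided Brownian motions, and

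$$\Gamma_\ell(t,v)=n^{-1/2}\sum_{j=1}^n\big(\tilde B_j(t)B_j(v)-\mathbb E[\tilde B_j(t)B_j(v)]\big).\tag{5.1}$$

By the Cauchy-Schwarz inequality, an increment of one summand has $L^8$ norm at most $C(|t-t'|+|v-v'|)^{1/2}$. The summands are independent and centered, so the Marcinkiewicz-Zygmund inequality gives the same bound for $\Gamma_\ell$. In two parameters, Kolmogorov's criterion [13, Theorem I.2.1] turns this into a bound on the expected Hölder seminorm of any order below $\frac14$. Since $\Gamma_\ell(0,\cdot)=0$, the full norm is bounded too. The proof for $\sqrt n\,\Gamma$ is the same. ■

**Proof of Theorem 5.1.** Let $\nu_n$ be any measurable selection from $\Lambda_W$. Write $M_n=M_{\nu_n}$ and $M^*=M_{\mu^*}$. All limits in the first three steps are taken as $n\to\infty$.

*Step 1: consistency.* By Lemma 5.1, $\sup_\Lambda|J_W-J|\le C\|\Gamma\|_\infty=O_P(n^{-1/2})$. By Lemma 4.1, $\nu_n\to\mu^*$ and $\|M_n-M^*\|_\infty\to0$ in probability. Lemma 4.3 shows that $\nu_n=\mu_{\psi_n}$, where

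$$\psi_n=\alpha_np+\beta_ns-\int\Gamma(\cdot,v)\,\bar\nu_n(dv),\qquad\alpha_n-\alpha=O_P(n^{-1/2}).$$

*Step 2: $\beta_n-\beta=O_P(n^{-1/2})$.* Let $g$ be $p$ or $s$, regarded as a function of $u$. Extend it to a $C^2$ function on $[0,1]$ which vanishes near the endpoints. Then $g(v)=-\int_0^1\min(u,v)g''(u)\,du$, so for all $\mu,\nu\in\mathscr C_+^*$,

$$\Big|\int g\,d(\mu-\nu)\Big|\le C\|M_\mu-M_\nu\|_\infty.\tag{5.2}$$

Let $\mu^\circ=\mu_{\alpha p+\beta_ns}$. The first bound in (4.3) gives $\|M_{\mu^\circ}-M_n\|_\infty=O_P(n^{-1/2})$. Since $\int s\,d\mu^*=\int s\,d\nu_n$, the second bound and (5.2) give

$$\|m_{\mu^\circ}-m^*\|_2^2\le(\beta_n-\beta)\int s\,d(\mu^\circ-\nu_n)\le|\beta_n-\beta|\,O_P(n^{-1/2}).$$

Subtract the identities (4.5) for $\nu_n$ and $\mu^*$. Using $s(\infty)\ne0$ and (5.2), we obtain

$$|\beta_n-\beta|\le C\|M_n-M^*\|_\infty+O_P(n^{-1/2})\le C\|m_{\mu^\circ}-m^*\|_2+O_P(n^{-1/2}).$$

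The last two displays prove the claim.

*Step 3: local analysis.* We use the switching argument for monotone estimators [6]. Let $\lambda_n=m^*(y)+\zeta n^{-1/3}$, and let $\hat u_n$ be either the smallest or the largest maximizer of $M_n(u)-\lambda_nu$. By (c), $u_0$ is the unique maximizer of $M^*(u)-m^*(y)u$, so $\hat u_n\to u_0$ in probability.

When $\hat u_n\in(0,1)$, the function $M_n$ is not affine near $\hat u_n$, and so $\hat u_n\in\operatorname{supp}\nu_n$. By (4.2), $\hat u_n$ then maximizes $\psi_n(u)-\lambda_nu$ on $[F(a),F(b)]$. Equivalently, with $\ell=n^{-1/3}$, the point $\hat t_n:=(\hat u_n-u_0)/\ell$ maximizes

$$X_n(t):=n^{2/3}[\psi_n(u_0+t\ell)-\psi_n(u_0)-\lambda_nt\ell].$$

Near $u_0$ we have $\psi^*=M^*$, with first derivative $m^*(y)$ and second derivative $-\gamma$ at $u_0$. Steps 1 and 2 therefore give

$$X_n(t)=-\tfrac12\gamma t^2(1+\chi(t\ell))-\zeta t+O_P(n^{-1/6})|t|-\int\Gamma_\ell(t,v)\,\bar\nu_n(dv),\tag{5.3}$$

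where $\chi$ is deterministic and tends to zero at $0$, and the $O_P$ term is uniform in $t$.

Restrict attention to the event where the $O_P$ coefficient is at most one in absolute value and $\hat u_n$ lies in a small fixed neighborhood of $u_0$. Its probability tends to one. If $2^{j-1}<|\hat t_n|\le2^j$ for a large $j$, then $X_n(\hat t_n)\ge0$ forces

$$\sup_{|t|\le2^j,\;v}|\Gamma_\ell(t,v)|\ge c4^j.$$

By Lemma 5.1 with window $2^j\ell$ and $A=1$, this supremum has expectation at most $C2^{j/2}$. Markov's inequality and summation over $j$ show that $\hat t_n$ is tight.

On a bounded range of $t$, we may replace $\nu_n$ by $\mu^*$ in (5.3) with uniform error $o_P(1)$. Indeed, the Hölder norm of $\Gamma_\ell$ is $O_P(1)$, and weak convergence of measures is uniform over a Hölder ball. By (5.1),

$$\int\Gamma_\ell(t,v)\,\bar\mu^*(dv)=n^{-1/2}\sum_{j=1}^n\big(\tilde B_j(t)Z_j-\mathbb E[\tilde B_j(t)Z_j]\big),\qquad Z_j:=\int B_j\,d\bar\mu^* .$$

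Here $Z_j\sim N(0,\|m^*\|_2^2)$ and $\mathbb E[\tilde B_j(t)Z_j]=O(\ell^{1/2})$. The covariance function of the sum therefore tends to that of $\|m^*\|_2\mathbb B$. Lyapunov's central limit theorem and Lemma 5.1 give convergence in distribution, uniformly on compact sets.

Thus $X_n$ converges to $\|m^*\|_2\mathbb B(t)-\frac12\gamma t^2-\zeta t$, which has a unique maximizer. Tight maximizers of processes converging in this way converge to the maximizer of the limit [18, Theorem 3.2.2]. By Brownian scaling and stationarity of increments,

$$\hat t_n\ \to\ (2\|m^*\|_2/\gamma)^{2/3}\,\mathbb Z-\zeta/\gamma\quad\text{in distribution.}$$

Consequently $\mathrm{Prob}\{\hat u_n\le u_0\}\to P_\zeta$ and $\mathrm{Prob}\{\hat u_n\ge u_0\}\to1-P_\zeta$, where

$$P_\zeta:=\mathrm{Prob}\{(4\gamma\|m^*\|_2^2)^{1/3}\,\mathbb Z\le\zeta\}.$$

*Step 4: return to the SAA problem.* The sets

$$A^-:=\{\mu:1+\mu((y,b])\le\lambda_n\},\qquad A^+:=\{\mu:1+\mu([y,b])\ge\lambda_n\}$$

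are closed. If $\nu_n\in A^-$, the smallest maximizer in Step 3 is at most $u_0$. If $\nu_n\in A^+$, the largest is at least $u_0$. For each sign, choose a measurable selection $\nu_n$ which belongs to $A^\pm$ whenever $\Lambda_W$ meets that set. Theorem 3.1(i) and Step 3 give

$$\limsup_{N\to\infty}\mathrm{Prob}\{m_{\mu_N}(y)\le\lambda_n\}\le P_\zeta+o(1),\qquad\limsup_{N\to\infty}\mathrm{Prob}\{m_{\mu_N}(y)>\lambda_n\}\le1-P_\zeta+o(1)$$

as $n\to\infty$. Since $\Lambda_N\neq\emptyset$ with probability tending to one, the theorem follows. ■

## 6 Concluding remarks

In the model studied here, the true optimality conditions impose only $k$ linear restrictions on the utility function. The remaining freedom is resolved by sampling error. With a fixed number of assets, additional observations never settle the choice. With a growing number, the errors average out across assets and one utility emerges. For constant residual covariance, that utility is determined by the law of the benchmark and the factors. Stability of an implied utility across large samples of many assets therefore does not show that the true optimality conditions identify it.

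Our results have three limitations. Short sales are allowed, and active bounds on the weights would change the criterion $J$. Theorem 4.1 covers every regime with $n\to\infty$ and $n=o(N)$, but Theorem 5.1 is an iterated limit, and we have not determined how fast $N$ must grow for it to hold jointly. When $n$ is proportional to $N$, we have shown that the optimal value is inconsistent, but we have not identified the limit of the multiplier.
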